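# Turnpike Property and Identification of General Utility Functions from Three Wealth Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask two questions about an investor who maximizes the expected utility of terminal wealth in a Black–Scholes market with a positive interest rate. Does her optimal investment, recorded as a function of the horizon at finitely many wealth levels, determine her utility up to an affine change? If so, how many levels are needed? For utilities with the turnpike property the answer is three. Utilities are concave, strictly increasing and bounded above by a sublinear power at infinity, and may have kinks and linear pieces. We first show that three levels determine every utility with the turnpike property, provided their logarithmic spacings are incommensurable. We then show that any two levels suffice if the turnpike is approached exponentially fast and an explicit power of the marginal utility is integrable at zero. In particular, an investment that is independent of the horizon at two levels forces constant relative risk aversion. We finally show that one level does not determine even a power utility, and that every pair of levels fails for some utility with an exponential turnpike.

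## 1 Introduction

Turnpike theorems say that a distant horizon erases almost everything about an investor's preferences. Consider a market with interest rate $r>0$ and one stock with volatility $\sigma$ and Sharpe ratio $\theta>0$. Let $A(t,x)$ be the optimal amount held in the stock by an investor with utility $U$, wealth $x$ and time to horizon $t$. The turnpike property is the statement that, for some $p<1$ and all $x>0$,
$$\lim_{t\to\infty}A(t,x)=\frac{\theta}{\sigma(1-p)}x. \tag{1.1}$$
Sufficient conditions are given by Cox and Huang (1992), Huang and Zariphopoulou (1999) and Dybvig et al. (1999), and Guasoni et al. (2014) treat incomplete markets. Bian and Zheng (2015) prove (1.1) for asymptotically power utilities without differentiability or strict concavity. They also give conditions under which
$$\left|A(t,x)-\frac{\theta}{\sigma(1-p)}x\right|\le D(x)e^{-\kappa t} \tag{1.2}$$
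for some $\kappa>0$ and all large $t$. Yamamichi (2025) obtains convergence rates in stochastic factor models.

The limit in (1.1) retains only the number $p$. We ask how much is retained by the error in (1.2). Can $D$ vanish at a wealth level when $U$ is not a power? Can two different investors have exactly the same error at several levels?

We say that two utilities *agree at* $x$ if their optimal investments satisfy $A(t,x)=\tilde A(t,x)$ for all $t>0$. They are *equivalent* if one is a positive affine function of the other. A set of wealth levels *determines* $U$ if every utility that agrees with $U$ at these levels is equivalent to $U$.

Recovering preferences from behavior is an old problem. Black (1988), He and Huang (1994), Cox and Leland (2000) and Cox et al. (2014) characterize the feedback policies that come from a utility, and Cao et al. (2024) prove identifiability from such policies. In these papers the policy is known on a continuum of wealth levels. Dybvig and Rogers (1997) use a single realized path, which also visits a continuum of levels. Källblad (2020) and the preprint arXiv:2612.27535 start from the value function. As for the horizon, the link between myopia and constant relative risk aversion goes back to Mossin (1968), see also Gollier and Zeckhauser (2002), but it concerns all wealth levels at once. We know of no earlier identification result from finitely many levels.

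Our main result is that three levels suffice and two do not. Theorem 3.3 states that levels $x_1<x_2<x_3$ determine every utility satisfying (1.1) whenever
$$\frac{\ln(x_2/x_1)}{\ln(x_3/x_1)}\ \text{ is irrational.} \tag{1.3}$$
For example, the levels $1,2,3$ will do. Theorem 5.5 gives, for every pair of levels, two inequivalent utilities that satisfy (1.2) and agree at both.

The obstruction for two levels lies at zero wealth. Theorem 4.2 states that any two levels determine $U$ if (1.2) holds and
$$\int_0^1U'(x)^m\,dx<\infty,\qquad m=\frac1{2(1-p)}-\frac{r(1-p)}{\theta^2}. \tag{1.4}$$
This condition is automatic when $m\le0$. For almost every $p$ with $m>0$ the exponent cannot be lowered (Remark 5.6). Theorem 4.2 implies that $D$ can vanish at two levels only for a power or logarithmic utility (Corollary 4.3). It can vanish at one level for other utilities (Theorem 5.2).

An irrationality condition like (1.3) is familiar from point observation of the linear heat equation, see Dolecki (1973). Here the equation for $A$ is quasilinear, and its linearization depends on the unknown utility. It is the turnpike that supplies constant coefficients, in the limit of long horizons. For two levels we show that any ambiguity creates a nonreal pole in a Laplace transform of the dual solution, which positivity and (1.4) exclude. The counterexamples come from a Stefan problem in complex time and from a small divisor problem.

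Section 2 sets up the model and the basic estimates. Sections 3 and 4 treat three and two levels. Section 5 constructs the counterexamples and Section 6 concludes.

## 2 Dual Value Function and Optimal Portfolio

The stock is a geometric Brownian motion with drift $\mu>r>0$ and volatility $\sigma>0$, and $\theta=(\mu-r)/\sigma$. These parameters are known. The letter $C$ denotes a constant that may change from line to line. Every utility in this paper satisfies the following assumption.

**Assumption 2.1.** *$U:(0,\infty)\to\mathbb R$ is concave and strictly increasing, and $U(x)\le C(1+x^{\bar p})$ for some $0<\bar p<1$.*

Let $U'$ be the right derivative, $V(y)=\sup_{x>0}(U(x)-xy)$ the dual function, and $I=-V'$ the generalized inverse of $U'$. Then $I$ is nonincreasing, $I(0+)=\infty$, $I(\infty)=0$, and $I$ has at most power growth at zero. The dual value function is $v(t,y)=E[V(yY_t)]$, where $Y$ is the state price density, and
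$$A(t,x)=\frac\theta\sigma\,yv_{yy}(t,y),\qquad\text{where } v_y(t,y)+x=0. \tag{2.1}$$
See Bian and Zheng (2015, Section 3), who assume $U(0)=0$. We take (2.1) as the definition of $A$, which also covers $U(0+)=-\infty$.

Put $\tau=\theta^2t/2$, $\rho=2r/\theta^2$, $z=-\ln y+(r-\theta^2/2)t$ and $H(\tau,z)=-v_y(t,y)$. With $G(\tau,z)=(4\pi\tau)^{-1/2}e^{-z^2/4\tau}$ we have
$$H=e^{-\rho\tau}\int_{\mathbb R}G(\tau,z-z')I(e^{-z'})\,dz',\qquad H_z=e^{-\rho\tau}\int_0^\infty G(\tau,z+\ln U'(x))\,dx. \tag{2.2}$$
Thus $H$ is real analytic for $\tau>0$, is entire in $z$, solves $H_\tau=H_{zz}-\rho H$, and increases from $0$ to $\infty$ with $H_z>0$.

Define $Z(\tau,\ell)$ by $H(\tau,Z)=e^\ell$ and set
$$P(\tau,\ell)=\frac{H_z}{H}(\tau,Z(\tau,\ell))=\frac{\sigma A(t,e^\ell)}{\theta e^\ell}.$$
Implicit differentiation gives
$$Z_\ell=1/P,\qquad Z_\tau=-P_\ell-P+\rho/P, \tag{2.3}$$
and hence
$$P_\tau=P^2(P_{\ell\ell}+P_\ell)+\rho P_\ell. \tag{2.4}$$
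This is Black's equation; its relation to the heat equation is studied by Källblad and Zariphopoulou (2017).

By (2.2), $e^{z^2/4\tau}H$ and $e^{z^2/4\tau}H_z$ are Laplace transforms of positive measures, so they are log-convex in $z$. This gives the inequalities of Li and Yau (1986) in the form
$$PP_\ell=(\ln H)_{zz}\ge-\frac1{2\tau},\qquad P(P_{\ell\ell}+P_\ell)=(\ln H_z)_{zz}\ge-\frac1{2\tau}. \tag{2.5}$$

The Merton portfolio is $P\equiv\gamma:=1/(1-p)$. To each $\gamma>0$ we attach
$$m=\tfrac12(\gamma-\rho/\gamma),\qquad c=\tfrac12(\gamma+\rho/\gamma),$$
so that $m$ is as in (1.4), $m+c=\gamma$ and $c^2=m^2+\rho$. The function $h(\tau,\xi)=H(\tau,\xi-2m\tau)$ solves
$$h_\tau=\mathcal Lh:=h_{\xi\xi}-2mh_\xi-\rho h. \tag{2.6}$$
Note that $\mathcal Le^{k\xi}=((k-m)^2-c^2)e^{k\xi}$. A function $h$ solves (2.6) exactly when $e^{c^2\tau-m\xi}h$ solves the heat equation. Objects belonging to a second utility $\tilde U$ carry a tilde.

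**Remark 2.2.** Conversely, let $h$ be a smooth solution of (2.6) on $[0,\infty)\times\mathbb R$ that grows at most exponentially in $\xi$ on bounded time intervals. Suppose $h(0,\cdot)$ increases from $0$ to $\infty$. Then $I(y)=h(0,-\ln y)$ defines a utility, and by Tychonoff's uniqueness theorem $h$ is the function attached to it.

**Lemma 2.3.** *If $P(\tau,\cdot)=\tilde P(\tau,\cdot)$ on an interval for one $\tau>0$, then $U$ and $\tilde U$ are equivalent.*

*Proof.* By analyticity the equality holds on $\mathbb R$. By (2.3), $\tilde H(\tau,\cdot)$ is a translate of $H(\tau,\cdot)$. Uniqueness of the two-sided Laplace transform in (2.2) gives $\tilde I(y)=I(ky)$ almost everywhere for some $k>0$. $\square$

We shall use the following condition at a wealth level $x$, which is weaker than (1.1):
$$0<\liminf_{t\to\infty}A(t,x)\le\limsup_{t\to\infty}A(t,x)<\infty. \tag{2.7}$$

**Lemma 2.4.** *Assume (2.7) at $x_-<x_+$, and let $J=[\ell_-,\ell_+]=[\ln x_-,\ln x_+]$. Then $P$, $1/P$ and each derivative of $P$ are bounded on $[1,\infty)\times J$, and*
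$$\sup_{T\ge1}\int_T^{2T}\!\!\int_J|P_\ell|\,d\ell\,d\tau<\infty. \tag{2.8}$$

*Proof.* The maximum principle for (2.4) bounds $P$ and $1/P$. Write $Z_\pm(\tau)=Z(\tau,\ell_\pm)$. By (2.3), $Z_+-Z_-$ stays in an interval $[d_0,d_1]$ with $d_0>0$. From (2.2),
$$|H(\tau,z+iz')|\le e^{z'^2/4\tau}H(\tau,z).$$
Hence $H(\tau,\cdot)$ is bounded, uniformly in $\tau\ge1$, on the complex disc of radius $d_0$ about $Z_-(\tau)$. Cauchy's estimate shows that $Z_-'=(\rho H-H_{zz})/H_z$ is bounded.

Comparing the kernels in (2.2) gives
$$H(\tau,z)\le\sqrt2\,e^{\rho+(z-z')^2/4}H(\tau+1,z'),\qquad\tau\ge1.$$
Taking $z'=Z_-(\tau+1)$, we see that $H(\tau,\cdot)$ is uniformly bounded on the disc of radius $d_1+1$ about $Z_-(\tau)$. So each $z$-derivative of $H$ is bounded on $[Z_-,Z_+]$. The relation $\partial_\ell=P^{-1}\partial_z$ and (2.4) then bound the derivatives of $P$.

Finally, (2.4) and (2.5) give $P_\tau\ge\rho P_\ell-C/\tau$ and $P_\ell\ge-C/\tau$. Therefore $\rho|P_\ell|\le P_\tau+C/\tau$, and integration yields (2.8). $\square$

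## 3 Turnpike Property and Three Wealth Levels

We first exclude decay that is faster than exponential. Results of this type are known, see Henry (1985). We include the usual invariant cone argument. Here $\|\cdot\|$ is the norm of $L^2(0,\pi)$.

**Lemma 3.1.** *Let $u$ be a smooth solution of*
$$u_s=u_{\eta\eta}+Qu\quad\text{on }[0,\infty)\times[0,\pi],\qquad u(s,0)=u(s,\pi)=0,$$
*with $|Q|\le K$ and $u(0,\cdot)\not\equiv0$. Then there is $\Lambda$ such that*
$$\|u(s')\|\ge2^{-1/2}e^{-\Lambda(s'-s)}\|u(s)\|>0,\qquad s'\ge s\ge0.$$

*Proof.* Let $E_1(s)$ be the squared norm of the projection of $u(s)$ on the span of $\sin\eta,\dots,\sin n\eta$, and let $E_2=\|u\|^2-E_1$. Choose $n$ with $2n+1>4K$ and $E_1(0)>E_2(0)$. We have
$$E_1'\ge-2n^2E_1-2K(E_1+E_2),\qquad E_2'\le-2(n+1)^2E_2+2K(E_1+E_2).$$
While $E_1\ge E_2$, we have $E_1'\ge-2(n^2+2K)E_1$, so $E_1>0$. At a first time with $E_1=E_2$ we would get $(E_1-E_2)'\ge2(2n+1-4K)E_1>0$, which is impossible. Thus $E_1>E_2$ for all $s$, and the claim holds with $\Lambda=n^2+2K$. $\square$

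Suppose now that $U$ satisfies (2.7) at $x_-<x_+$, and that an inequivalent utility $\tilde U$ agrees with $U$ at both levels. Lemma 2.4 applies to both utilities. On $[1,\infty)\times J$ define $w=P-\tilde P$ and
$$L(\tau)=\int_J\frac{d\ell}{P},\qquad\eta=\frac\pi{L(\tau)}\int_{\ell_-}^\ell\frac{d\ell'}{P},\qquad s=\int_1^\tau\frac{\pi^2}{L(\tau')^2}\,d\tau'.$$

**Lemma 3.2.** *There is a bounded function $\beta$ such that $u=w\exp(\int_0^\eta\beta\,d\eta')$ satisfies the hypotheses of Lemma 3.1. Moreover, fix $\gamma>0$ and put*
$$\omega=\frac{\pi\gamma}{|J|},\qquad\Delta(\tau)=\|P(\tau)-\gamma\|_{C^4(J)}+\|\tilde P(\tau)-\gamma\|_{C^4(J)}.$$
*Then the following quantities are $O(\Delta(\tau))$, uniformly on $J$:*
$$\eta-\frac\omega\gamma(\ell-\ell_-),\qquad s'(\tau)-\omega^2,\qquad\beta-\frac c\omega,\qquad Q+\frac{c^2}{\omega^2}. \tag{3.1}$$

*Proof.* Subtracting the two equations (2.4) gives
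$$w_\tau=P^2w_{\ell\ell}+(P^2+\rho)w_\ell+(P+\tilde P)(\tilde P_{\ell\ell}+\tilde P_\ell)w.$$
In the new variables this reads $w_s=w_{\eta\eta}+2\beta w_\eta+dw$, where
$$2\beta s'=P^2\eta_{\ell\ell}+(P^2+\rho)\eta_\ell-\eta_\tau,\qquad d\,s'=(P+\tilde P)(\tilde P_{\ell\ell}+\tilde P_\ell).$$
So $u$ solves the equation of Lemma 3.1 with $Q=d-\beta_\eta-\beta^2+\int_0^\eta\beta_s\,d\eta'$. It vanishes at both ends, and $u(0,\cdot)\not\equiv0$ by Lemma 2.3.

Eliminate time derivatives by (2.4). The quantities (3.1) are then built from $P$, $\tilde P$ and their first four $\ell$-derivatives by smooth operations and integration in $\ell$. They vanish when $P\equiv\tilde P\equiv\gamma$. Lemma 2.4 now gives both the boundedness and the estimate. $\square$

**Theorem 3.3.** *Let $x_1<x_2<x_3$ satisfy (1.3). Assume that $U$ has the turnpike property (1.1), or merely that (2.7) holds at $x_1$ and $x_3$. Then $\{x_1,x_2,x_3\}$ determines $U$.*

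*Proof.* Suppose that an inequivalent $\tilde U$ agrees with $U$ at the three levels, and take $x_-=x_1$, $x_+=x_3$. By (2.8) there are $T_n\to\infty$ with
$$\int_{T_n}^{T_n+1}\!\!\int_J(|P_\ell|+|\tilde P_\ell|)\,d\ell\,d\tau\to0.$$
By Lemma 2.4, along a subsequence $P(T_n+\cdot,\cdot)$ and $\tilde P(T_n+\cdot,\cdot)$ converge in $C^\infty([0,1]\times J)$. The limits are independent of $\ell$, hence constant by (2.4). They coincide at $\ell_-$, so both equal one number $\gamma>0$. For this $\gamma$ we have $\Delta\to0$ uniformly on $[T_n,T_n+1]$.

Let $s_n=s(T_n)$ and $u_n(s)=u(s_n+s)/\|u(s_n)\|$ for $0\le s\le\omega^2/2$. Then $\|u_n(s)\|\le e^{Ks}$, and we may assume that $u_n(0)$ converges weakly to $\sum_j a_j\sin j\eta$. The Dirichlet heat semigroup maps $L^2$ compactly into $C[0,\pi]$ with norm at most $Cs^{-1/4}$. Duhamel's formula and (3.1) therefore give, for each $s>0$ and uniformly in $\eta$,
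$$u_n(s,\eta)\to e^{-c^2s/\omega^2}\sum_{j\ge1}a_je^{-j^2s}\sin j\eta.$$
By Lemma 3.1 the limit is not zero.

Since $w(\tau,\ln x_2)=0$, (3.1) shows that the limit vanishes for all $s$ at
$$\eta_*=\pi\,\frac{\ln(x_2/x_1)}{\ln(x_3/x_1)}.$$
Uniqueness of Dirichlet series gives $a_j\sin j\eta_*=0$ for all $j$. By (1.3) every $a_j$ is zero, a contradiction. $\square$

**Remark 3.4.** Since $A(\cdot,x)$ is analytic, it is enough in all our uniqueness results to know it on one interval of horizons, however short or distant. Condition (2.7) also holds for every $C^2$ utility whose relative risk aversion lies between two positive constants, because (2.2) then bounds $H_z/H$ above and below. For such utilities Theorem 3.3 does not need a limiting portfolio.

## 4 Convergence Rate and Two Wealth Levels

Under (1.2) the difference of two solutions has an exact leading term. In this section $\delta$ is a positive constant that may decrease from line to line.

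**Lemma 4.1.** *Assume that $U$ satisfies (1.2) at $x_-<x_+$ and that an inequivalent $\tilde U$ agrees with it at both levels. Let $\gamma=1/(1-p)$ and let $J'$ be a nondegenerate compact interval in the interior of $J/\gamma$. After multiplying $U$ and $\tilde U$ by positive constants, both $h$ and $\tilde h$ tend to $e^{\gamma\xi}$ on $J'$, and*
$$\tilde h-h=e^{-\nu\tau}\big(f(\xi)+O(e^{-\delta\tau})\big)\quad\text{uniformly on }J'. \tag{4.1}$$
*Here $\nu=c^2+\omega_*^2$ for some $\omega_*>0$, and $f'=e^{m\xi}W$ for a real nonzero solution $W$ of $W''=-\omega_*^2W$.*

*Proof.* For small $\delta$, the function $Ce^{-\delta\tau}(1+\ell_+-\ell)$ is a supersolution of the linear equation obtained by keeping the coefficients of (2.4) fixed. By (1.2) it dominates $|P-\gamma|$, and likewise $|\tilde P-\gamma|$. Interpolation with the bounds of Lemma 2.4 gives $\Delta(\tau)=O(e^{-\delta\tau})$. By Lemma 3.2, $\hat u=e^{c^2s/\omega^2}u$ solves
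$$\hat u_s=\hat u_{\eta\eta}+\hat Q\hat u,\qquad|\hat Q|\le Ce^{-\delta s}.$$

Let $\alpha$ be the supremum of the numbers $\alpha'$ with $\|\hat u(s)\|=O(e^{-\alpha's})$. It is finite by Lemma 3.1. Then $\|\hat Q\hat u\|=O(e^{-(\alpha+3\delta/4)s})$, and Duhamel's formula in the sine basis gives, in $L^2$,
$$\hat u=\sum_{j^2<\alpha+\delta/2}a_je^{-j^2s}\sin j\eta+O(e^{-(\alpha+\delta/2)s}).$$
Another use of Duhamel's formula, over a unit time interval, makes the remainder uniform in $\eta$. By the definition of $\alpha$ some $a_j$ is nonzero. Take the least such $j$ and put $\omega_*=j\omega$. Returning to the original variables by (3.1), we obtain
$$w=e^{-\nu\tau}\big(w_\infty(\ell)+O(e^{-\delta\tau})\big),$$
with $w_\infty$ analytic and not identically zero.

By (2.3), $Z+2m\tau=\ell/\gamma+\text{const}+O(e^{-\delta\tau})$ on $J$, and the same holds for $\tilde Z$. Multiplying a utility by a constant translates $Z$, so we can make both constants zero. Then $Y=Z-\tilde Z$ tends to zero. Since $\int_Jw_\ell\,d\ell=0$, (2.3) gives
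$$Y_\ell=-\frac w{P\tilde P},\qquad\frac d{d\tau}\int_JY\,d\ell=-\int_J\Big(1+\frac\rho{P\tilde P}\Big)w\,d\ell.$$
Hence $Y=e^{-\nu\tau}(Y_\infty+O(e^{-\delta\tau}))$ with $Y_\infty'=-w_\infty/\gamma^2$.

For $\xi\in J'$ let $\ell=\ln h(\tau,\xi)=\gamma\xi+O(e^{-\delta\tau})$. Then $h(\tau,\xi)=\tilde h(\tau,\xi-Y(\tau,\ell))$. The mean value theorem gives (4.1) with $f=\gamma e^{\gamma\xi}Y_\infty(\gamma\xi)\not\equiv0$.

Passing to the limit in (2.6) in the sense of distributions gives $\mathcal Lf=-\nu f$. So $e^{-m\xi}f$ is a nonzero sinusoid of frequency $\omega_*$, and so is $e^{-m\xi}f'$. $\square$

We next turn this decay rate into a singularity of a transform of the initial data. Berestycki et al. (2018) use a relation of this kind to locate Fisher–KPP fronts.

**Theorem 4.2.** *Assume that $U$ satisfies (1.2) at two levels $x_1<x_2$ and that (1.4) holds. Then $\{x_1,x_2\}$ determines $U$.*

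*Proof.* Suppose not, and apply Lemma 4.1. Let $\chi$ be a smooth function decreasing from $1$ to $0$, with $\chi'$ supported in the interior of $J'$. For $\operatorname{Re}k<0$ define
$$M(\tau,k)=\int_{\mathbb R}\chi e^{-k\xi}h_\xi\,d\xi,\qquad F=\tilde M-M.$$
Integration by parts in (2.6) gives $F_\tau=((k-m)^2-c^2)F+E$, where
$$E(\tau,k)=\int(\chi''+2(m-k)\chi')e^{-k\xi}(\tilde h-h)_\xi\,d\xi.$$
The function $E$ is entire in $k$. One more integration by parts and (4.1) show that $E=e^{-\nu\tau}(E_\infty(k)+O(e^{-\delta\tau}))$ locally uniformly in $k$, where $E_\infty$ is the same integral with $f'$ in place of $(\tilde h-h)_\xi$.

For real $k<0$, both $M$ and $\tilde M$ are bounded in $\tau\ge1$, because $h$ and $\tilde h$ are bounded on $J'$. For large negative $k$ we may therefore integrate the equation for $F$ from infinity:
$$F(1,k)=-\int_1^\infty e^{-((k-m)^2-c^2)(\tau-1)}E(\tau,k)\,d\tau=-\frac{e^{-\nu}E_\infty(k)}{(k-m)^2+\omega_*^2}+F_1(k). \tag{4.2}$$
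Here $F_1$ is holomorphic in the strip $|\operatorname{Im}k|^2<\omega_*^2+\delta$. Furthermore,
$$E_\infty(m+i\omega_*)=-\int\chi'\,e^{-i\omega_*\xi}(W'+i\omega_*W)\,d\xi\ne0,$$
because $e^{-i\omega_*\xi}(W'+i\omega_*W)$ is a nonzero constant. Thus (4.2) continues $F(1,\cdot)$ meromorphically to the strip. The continuation is regular on the real axis and has a pole at $m+i\omega_*$.

We claim that the integrals $M(1,m)$ and $\tilde M(1,m)$ both converge. This is clear if $m\le0$, so let $m>0$. For any $z_0$ and $n\ge m$,
$$\int_{-\infty}^{z_0}e^{-mz}G(1,z+\ln U'(x))\,dz\le C\,U'(x)^n,$$
with $C$ independent of $x$. Take $n=m$ for $x\le1$. Take $n$ large for $x>1$, where $U'(x)\le Cx^{\bar p-1}$. Then (2.2) and (1.4) give $M(1,m)<\infty$.

Consequently $\tilde M(1,\cdot)=M(1,\cdot)+F(1,\cdot)$ continues analytically along $(-\infty,m)$. Landau's theorem says that a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point (Widder (1941), Chapter II, Theorem 5b). So $\tilde M(1,k)$ converges for all $k<m$. It stays bounded as $k\uparrow m$, and Fatou's lemma proves the claim.

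It follows that $|F(1,k+i\omega_*)|\le M(1,k)+\tilde M(1,k)$ stays bounded as $k\uparrow m$. This contradicts the pole. $\square$

**Corollary 4.3.** *If $A(t,x)$ is independent of $t$ at two wealth levels, then $U$ is equivalent to $x^p/p$ for some $p<1$, $p\ne0$, or to $\ln x$.*

*Proof.* By (2.8), $\int_J|P_\ell|\,d\ell\to0$ along a sequence of times. So $P$ has the same value $\gamma$ at both levels, and $U$ agrees there with the utility whose derivative is $x^{-1/\gamma}$. That utility satisfies (1.2), and it satisfies (1.4) because $m<\gamma$. $\square$

**Example 4.4.** The non-HARA utility of Bian and Zheng (2015, Example 3.15) has $I(y)=y^{-4}+y^{-2}$ and satisfies (1.2) with $p=3/4$. Here $U'(x)\sim x^{-1/2}$ at zero and $m=2-r/(4\theta^2)$. Thus (1.4) holds precisely because $r>0$, and any two levels determine this utility. The same is true of the kinked utility in their Example 2.13, which has bounded $U'$ and satisfies (1.2) by their Corollary 4.2.

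## 5 Nonuniqueness at One and Two Wealth Levels

Both constructions extend a solution sideways from a curve. The formula below is due to Hill (1967).

**Lemma 5.1.** *Let $S,\alpha,\phi$ be holomorphic on an open set $O\subset\mathbb C$. There is a unique holomorphic solution of $W_\tau=W_{\xi\xi}$ on $O\times\mathbb C$ with $W=\alpha$ and $W_\xi=\phi$ on $\xi=S(\tau)$.*

*(a) If $|S|,|S'|\le1$ and $|\alpha|,|\phi|\le\varepsilon$ on a disc of radius $\delta\le1$ about $\tau$, then $|W(\tau,\xi)|\le\varepsilon e^{C/\delta}$ for $\xi$ in a fixed bounded set.*

*(b) If $O=\{\operatorname{Re}\tau>0\}$, $\alpha=0$, $|S|\le1$ and $|\phi|\le\varepsilon$, then $|W(\tau,\xi)|\le C\varepsilon(1+\xi^2)$ for real $\xi$ and real $\tau\ge1$.*

*Proof.* Set
$$W=\sum_{n\ge0}\partial_\tau^n\left[\alpha\frac{(\xi-S)^{2n}}{(2n)!}+(\phi+S'\alpha)\frac{(\xi-S)^{2n+1}}{(2n+1)!}\right].$$
Cauchy's estimates and $n!/(2n)!\le1/n!$ give convergence and (a). The equation and the data are checked term by term. They fix all $\xi$-derivatives on the curve, which gives uniqueness.

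For (b), Cauchy's formula and the beta integral give
$$W(\tau,\xi)=\frac1{2\pi i}\oint\phi(\tau+w)\,\frac Xw\int_0^1e^{b(1-b)X^2/w}\,db\,dw,\qquad X=\xi-S(\tau+w).$$
Integrate over the boundary of $\{|w|<1+\xi^2,\ \operatorname{Re}w>-1/2\}$. On the arc $|X^2/w|\le2$. On the segment
$$\operatorname{Re}\frac{X^2}w\le-\frac{\xi^2}{2|w|^2}+\frac{2|\xi|}{|w|}+2\le4.$$
Hence $|W|\le C\varepsilon(1+|\xi|)\ln(2+\xi^2)$. $\square$

Through the factor $e^{c^2\tau-m\xi}$, existence, uniqueness and (a) hold for (2.6) as well.

**Theorem 5.2.** *Let $p<1$ and $x_0>0$. There is a real analytic utility with nonconstant relative risk aversion such that*
$$A(t,x_0)=\frac{\theta}{\sigma(1-p)}x_0\quad\text{for all }t>0.$$
*Its relative risk aversion can be taken uniformly as close to $1-p$ as we wish.*

*Proof.* By scaling let $x_0=1$. We seek a solution of (2.6) with $h=1$ and $h_\xi=\gamma$ on a curve $\xi=S(\tau)$. To the left of the curve this is a Stefan problem. We solve it by the integral equation of Friedman (1964, Chapter 8), but in the half-plane $O=\{\operatorname{Re}\tau>0\}$, so that Lemma 5.1(b) controls the right side.

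*Step 1: the curve.* Fix a nonzero real $f\in C_c^\infty(-\infty,0)$ and let $F(\tau,\cdot)=G(\tau,\cdot)*f$. Let $\phi$ be holomorphic on $O$, real on the real axis, and small in the supremum norm $\|\phi\|_\infty$. Define $S$ near zero by
$$\int_0^{S(\tau)}e^{-m\xi}\,d\xi=-\frac1\gamma\int_0^\tau e^{-c^2\tau'}\phi(\tau')\,d\tau'. \tag{5.1}$$
Moving the path to two horizontal half-lines bounds the last integral by $2\|\phi\|_\infty/c^2$. Thus $S(0)=0$ and $\|S\|_\infty+\|S'\|_\infty\le C\|\phi\|_\infty$, and $\phi\mapsto(S,S')$ is Lipschitz. Consider the equation
$$\phi(\tau)=2\varepsilon F_\xi(\tau,S(\tau))+2\int_0^\tau G_\xi(\tau-\tau',S(\tau)-S(\tau'))\phi(\tau')\,d\tau', \tag{5.2}$$
with the integral taken along the segment.

For the first term put $b=S(\tau)/2\tau$, so that $|b|\le\|S'\|_\infty$. Then
$$F_\xi(\tau,S)=e^{-bS/2}\int G(\tau,z)e^{bz}f'(z)\,dz.$$
The Fourier transform of $G(\tau,\cdot)$ has modulus at most one for $\tau\in O$. So this integral and its $b$-derivative are bounded for $\tau\in O$ and $|b|\le1$.

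For the second term, $|S(\tau)-S(\tau')|\le C\|\phi\|_\infty\min(1,|\tau-\tau'|)$, and the analogous bound holds for the difference of two curves. When $|X|\le\min(1,|w|)$ we have
$$|G_\xi(w,X)|\le C|X||w|^{-3/2},\qquad|G_{\xi\xi}(w,X)|\le C|w|^{-3/2}.$$
Since $\min(1,w)w^{-3/2}$ is integrable on $(0,\infty)$, the right side of (5.2) has norm at most $C(\varepsilon+\|\phi\|_\infty^2)$. On a ball of radius $O(\varepsilon)$ its Lipschitz constant is $O(\varepsilon)$. For small $\varepsilon>0$ the contraction principle gives a solution with $\|\phi\|_\infty\le C\varepsilon$.

*Step 2: the left side.* For real $\tau$ and $\xi$ put
$$B(\tau,\xi)=\varepsilon F(\tau,\xi)+\int_0^\tau G(\tau-\tau',\xi-S(\tau'))\phi(\tau')\,d\tau'.$$
This function is continuous and solves the heat equation off the curve. By the jump relation for single layer heat potentials, the limits of $B_\xi$ from the left and the right are its direct value plus and minus $\phi/2$. By (5.2) these limits are $\phi$ and $0$.

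The energy $\mathcal E=\int_S^\infty B^2\,d\xi$ satisfies $\mathcal E(0+)=0$ and
$$\mathcal E'=-2\int_S^\infty B_\xi^2\,d\xi-S'B(\tau,S)^2\le C\mathcal E.$$
So $B=0$ on and to the right of the curve. From the left, $B$ has Cauchy data $(0,\phi)$.

*Step 3: the utility.* Let $h$ be the solution of (2.6) given by Lemma 5.1 with $h=1$ and $h_\xi=\gamma$ on the curve. There $h_\tau=-\gamma S'$, and hence $h_{\xi\xi}=\gamma^2-\gamma S'$. By (5.1),
$$W=e^{c^2\tau-m\xi}(h_\xi-\gamma h)$$
solves the heat equation with Cauchy data $(0,\phi)$. The function equal to $W-B$ on the left and to zero on the right is a weak solution of the heat equation. It is therefore analytic in $\xi$, and so it vanishes.

Thus $W$ has Gaussian decay as $\xi\to-\infty$. Together with Lemma 5.1(b) this gives
$$|W|\le C_T\,\varepsilon\,e^{c\xi-c|\xi|/2},\qquad1\le\tau\le T.$$
Since $(e^{-\gamma\xi}h)_\xi=e^{-c^2\tau-c\xi}W$, we get $h=e^{\gamma\xi}(1+O(\varepsilon))$ and $h_\xi=e^{\gamma\xi}(\gamma+O(\varepsilon))$ uniformly on $[1,T]\times\mathbb R$, for each $T$.

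For small $\varepsilon$, Remark 2.2 applies to $h(1+\cdot,\cdot)$. The resulting utility has $P(\tau,0)=\gamma$ for all $\tau$, and its relative risk aversion is $(h/h_\xi)(1,\cdot)=1/\gamma+O(\varepsilon)$. If this were constant it would equal $1/\gamma$. Then $W$, $\phi$ and $S$ would vanish, and $\varepsilon F=B$ would vanish for $\xi>0$. This forces $f=0$, a contradiction. $\square$

We turn to two levels, scaled to $x_1=1$ and $x_2=e^{\gamma L}$, and put $\omega=\pi/L$. Write $\langle\cdot\rangle$ for the distance to the nearest integer. Assume that $m>0$ and that $\lambda\in(\rho,c^2)$ satisfies
$$N\lambda=c^2+j^2\omega^2,\qquad\langle na\rangle\ge a_0n^{-2}\ \ (n\ge1),\qquad a:=\lambda/\omega^2, \tag{5.3}$$
for some integers $N\ge2$, $j\ge1$ and some $a_0>0$. We shall construct power series in $\zeta=e^{-\lambda\tau}$. The first condition leaves a free coefficient at order $N$. The second controls the small divisors at higher orders, through the following argument of Siegel (1942).

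**Lemma 5.3.** *Let $d_n=1/\langle(n-N)a\rangle$. For $N<n_0<\dots<n_q$,*
$$\prod_{i=0}^qd_{n_i}\le(8/a_0)^{q+1}\,n_q^2\prod_{i=1}^q(n_i-n_{i-1})^2.$$

*Proof.* For $q=0$ this follows from (5.3). Otherwise choose $i$ with $d_{n_i}$ least, and let $g$ be the smallest gap adjacent to $n_i$. Then $a_0g^{-2}\le\langle ga\rangle\le2/d_{n_i}$, so $d_{n_i}\le2g^2/a_0$. Delete $n_i$ and use induction. If $n_i$ is an endpoint, the gap $g$ disappears. If not, the merged gap is at most twice the other adjacent gap. $\square$

Let $\mathbb D=\{\xi\in\mathbb C:|\xi|<L+2\}$ and let $\Omega\ni0$ be a simply connected domain. From now on a *solution* is a holomorphic function $h(\zeta,\xi)$ on $\Omega\times\mathbb D$ with $-\lambda\zeta h_\zeta=\mathcal Lh$. We use the norm
$$\|h\|_\Omega=\max_{0\le i\le6}\ \sup_{\Omega\times\mathbb D}|\partial_\zeta^ih|.$$

Suppose that $h(0,\xi)=e^{\gamma\xi}$ and $\|h-e^{\gamma\xi}\|_\Omega\le\varepsilon_*$, where $\varepsilon_*$ is small. The equations $h(\zeta,S_i)=x_i$ then have holomorphic roots $S_1$ near $0$ and $S_2$ near $L$. Define
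$$\mathcal R(h)=\big(h_\xi(\zeta,S_i)\big)_{i=1,2},\qquad\mathcal B_hg=\Big(\big(g_\xi-\tfrac{h_{\xi\xi}}{h_\xi}g\big)(\zeta,S_i)\Big)_{i=1,2}.$$
Up to the factor $\theta/\sigma$, $\mathcal R(h)$ is the pair of optimal investments. The operator $\mathcal B_h$ is its derivative: for small $g$ and each $\zeta$,
$$|\mathcal R(h+g)-\mathcal R(h)-\mathcal B_hg|\le C\sup_{\mathbb D}|g(\zeta,\cdot)|^2. \tag{5.4}$$

Put $l=(S_2-S_1)/L$ and define $\psi(\zeta)=\zeta+O(\zeta^2)$ by $\zeta\psi'/\psi=l^{-2}$. We call $(h,\Omega)$ *admissible with radius* $R\in[1/2,1]$ if, in addition, $\psi$ maps $\Omega$ conformally onto the disc $\{|\psi|<R\}$. Write $\Omega^\delta$ for the part of $\Omega$ where $|\psi|<R-\delta$.

The inverse map satisfies $\psi\,d\zeta/d\psi=l^2\zeta$, and $|l^2-1|\le C\varepsilon_*|\psi|$ by Schwarz's lemma. Hence $d\zeta/d\psi=1+O(\varepsilon_*)$, and differentiating the equation bounds the derivatives of $\zeta(\psi)$ up to order six. In particular, for $\delta'>\delta\ge0$,
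$$\{|\zeta|<1/4\}\subset\Omega\subset\{|\zeta|<2\},\qquad\operatorname{dist}(\Omega^{\delta'},\partial\Omega^\delta)\ge(\delta'-\delta)/2. \tag{5.5}$$

**Lemma 5.4.** *Assume (5.3) and let $\varepsilon_*$ be small enough. Let $(h,\Omega)$ be admissible, and let $E=(E_1,E_2)=O(\zeta^{N+1})$ be bounded and holomorphic on $\Omega$. Then there is a solution $g=O(\zeta^{N+1})$ with $\mathcal B_hg=E$ and*
$$\|g\|_{\Omega^\delta}\le e^{C/\delta}\sup_\Omega|E|,\qquad0<\delta\le1/8,$$
*where $C$ does not depend on $h$, $\Omega$, $E$ or $\delta$.*

*Proof.* We first make the leading coefficients constant, a device used for water waves by Iooss et al. (2005). For $0\le\eta\le L$ write $g(\zeta,S_1+l\eta)=e^Bu(\psi,\eta)$, where
$$B=\int_0^\eta\beta\,d\eta',\qquad\beta=ml+\tfrac12\lambda l\zeta(S_1'+l'\eta).$$
The problem becomes
$$-\lambda\psi u_\psi=u_{\eta\eta}-c^2u+Qu,\qquad u_\eta-cu=b_iu+le^{-B}E_i\quad\text{at }\eta=0,L, \tag{5.6}$$
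with
$$Q=c^2+\beta_\eta-\beta^2-\rho l^2+\lambda\psi B_\psi,\qquad b_i=l\,h_{\xi\xi}/h_\xi-\beta-c.$$
The functions $Q$ and $b_i$ vanish at $\psi=0$, and their first four $\psi$-derivatives are $O(\varepsilon_*)$. So their $k$th Taylor coefficients are at most $C\varepsilon_*k^{-4}R^{-k}$ in modulus.

Insert $u=\sum_{n>N}u_n(\eta)\psi^n$ into (5.6). Each $u_n$ solves a boundary value problem for $\partial_\eta^2+\omega_n^2$, with boundary operator $\partial_\eta-c$, whose data involve only $E$ and earlier coefficients. Here
$$\omega_n^2=n\lambda-c^2=\omega^2(j^2+(n-N)a).$$
The homogeneous solution $\cos\omega_n\eta+(c/\omega_n)\sin\omega_n\eta$ satisfies the left boundary condition, and its translate by $L$ satisfies the right one. Both are bounded uniformly in $n$, and their Wronskian is $(\omega_n+c^2/\omega_n)\sin\omega_nL$. If $n'$ is the integer nearest to $\omega_n/\omega$, the modulus of the Wronskian is at least
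$$2\omega_n|\omega_n/\omega-n'|\ge\tfrac23\omega\,|\omega_n^2/\omega^2-n'^2|\ge\frac{2\omega}{3d_n}.$$

The Green function therefore gives, for $X_n=R^n\sup|u_n|$,
$$X_n\le Cd_n\Big(\sup|E|+\varepsilon_*\sum_{k=1}^{n-N-1}k^{-4}X_{n-k}\Big).$$
Iterate this inequality and apply Lemma 5.3 to each chain of indices. For small $\varepsilon_*$ we obtain
$$X_n\le Cn^2\sup|E|\sum_{q\ge0}\Big(C\varepsilon_*\sum_{k\ge1}k^{-2}\Big)^q\le Cn^2\sup|E|.$$

The series $u(\psi,0)$ and the left boundary condition now provide Cauchy data for $g$ on $\xi=S_1$. These data are holomorphic on $\Omega$ and bounded by $C\delta^{-3}\sup|E|$ on $\Omega^{\delta/4}$. Apply Lemma 5.1 in the variable $\tau$, where $\zeta=e^{-\lambda\tau}$. By uniqueness the result has period $2\pi i/\lambda$, so it is a function $g$ of $\zeta$.

By Lemma 5.1(a) and (5.5), $|g|\le e^{C/\delta}\sup|E|$ on $\Omega^{\delta/2}\times\mathbb D$, and the singularity at $\zeta=0$ is removable. After the substitution above, the Taylor coefficients of $g$ solve the same ordinary differential equations as the $u_n$, with the same data at $\eta=0$. They therefore equal the $u_n$, and $\mathcal B_hg=E$. Cauchy's estimates give the stated norm bound. $\square$

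**Theorem 5.5.** *Fix $0<x_1<x_2$. For almost every $\gamma>\sqrt\rho$ there is a dense set of $\gamma_0\in(0,m)$ with the following property. For all sufficiently small $\alpha>0$, the utility with*
$$I(y)=y^{-\gamma}+\alpha y^{-\gamma_0}$$
*agrees at $x_1$ and $x_2$ with an inequivalent utility. Both utilities satisfy (1.2) at every wealth level, with $p=1-1/\gamma$.*

*Proof.* Rescaling wealth preserves this family up to equivalence, so let $x_1=1$.

*Step 1: parameters.* The number $c/\omega=(1+\rho/\gamma^2)\ln x_2/(2\pi)$ has nonzero derivative in $\gamma$. By the Borel–Cantelli lemma, $\inf_nn^2\langle nc^2/\omega^2\rangle>0$ for almost every $\gamma$. Fix such a $\gamma>\sqrt\rho$, so that $m>0$.

The numbers $\lambda=(c^2+j^2\omega^2)/N$ that lie in $(\rho,c^2)$ are dense there. They satisfy (5.3), since $\langle nc^2/\omega^2\rangle\le N\langle na\rangle$. The corresponding values $\gamma_0=m-\sqrt{c^2-\lambda}$ are dense in $(0,m)$.

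*Step 2: Newton's method.* Consider the two solutions
$$h^*=e^{\gamma\xi}+\varepsilon\zeta e^{\gamma_0\xi},\qquad h_0=h^*+(\varepsilon\zeta)^Nb(\xi),$$
where $b=e^{m\xi}(j\omega\cos j\omega\xi+c\sin j\omega\xi)$. We have $b'-\gamma b=-N\lambda e^{m\xi}\sin j\omega\xi$, which vanishes at $0$ and $L$. Hence $\mathcal R(h^*)-\mathcal R(h_0)=O((\varepsilon\zeta)^{N+1})$ by (5.4). For small $\varepsilon$, $h_0$ is admissible with radius $R_0=1$ on some domain $\Omega_0$.

Let $\delta_k=1/(8(k+1)^2)$ and $R_{k+1}=R_k-2\delta_k$, so that $R_k>1/2$ for all $k$. Given an admissible $(h_k,\Omega_k)$ with radius $R_k$, apply Lemma 5.4 to $E^k=\mathcal R(h^*)-\mathcal R(h_k)$. Call the result $g_k$ and put
$$h_{k+1}=h_k+g_k,\qquad\varepsilon_k=\sup_{\Omega_k}|E^k|,\qquad\Gamma_k=\|g_k\|_{\Omega_k^{\delta_k}}\le e^{C/\delta_k}\varepsilon_k.$$

Suppose that $\varepsilon+\sum_{i\le k}\Gamma_i/\delta_i$ is below a small fixed constant. Then $h_{k+1}$ is within $\varepsilon_*$ of $e^{\gamma\xi}$ on $\Omega_k^{\delta_k}$. The map $\Psi=\psi_{k+1}\circ\psi_k^{-1}$ satisfies
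$$\psi\Psi'/\Psi=l_k^2/l_{k+1}^2=1+O(\Gamma_k|\psi|)$$
on the disc of radius $R_k-\delta_k$. So $\Psi$ is within $\delta_k/2$ of the identity in $C^1$. It is injective, and by Rouché's theorem it covers the disc of radius $R_{k+1}$.

Hence $h_{k+1}$ is admissible with radius $R_{k+1}$ on a domain $\Omega_{k+1}\subset\Omega_k^{\delta_k}$. By (5.4), $E^{k+1}=O(\zeta^{N+1})$ and
$$\varepsilon_{k+1}\le e^{C(k+1)^2}\varepsilon_k^2.$$
This recursion gives $\varepsilon_k\le(C\varepsilon_0)^{2^k}$. For small $\varepsilon$ our supposition therefore holds for every $k$, by induction. By (5.5), $h_k$ converges on $\{|\zeta|<1/4\}\times\mathbb D$ to a bounded solution $\tilde h$ with
$$\tilde h=h_0+O(\zeta^{N+1}),\qquad\mathcal R(\tilde h)=\mathcal R(h^*).$$
Every step commutes with complex conjugation, so $\tilde h$ is real for real arguments.

*Step 3: the utilities.* Write $\tilde h-h^*=\sum_{n\ge N}\zeta^nf_n(\xi)$. Then $\mathcal Lf_n=-n\lambda f_n$ and $|f_n(0)|+|f_n'(0)|\le C4^n$. Thus $e^{-m\xi}f_n$ is a sinusoid of frequency $\omega_n$, and
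$$|f_n|+|f_n'|\le Cn4^ne^{m\xi}\quad\text{on all of }\mathbb R.$$
Since $\gamma_0<m<\gamma$, we have $e^{m\xi}\le e^{\gamma\xi}+e^{\gamma_0\xi}$. Since $N\ge2$, it follows for every sufficiently small $\zeta_0$ that
$$|\tilde h-h^*|+|\tilde h_\xi-h^*_\xi|\le\tfrac12\min(h^*,h^*_\xi)\quad\text{on }(0,\zeta_0]\times\mathbb R.$$

Remark 2.2, with $\zeta=\zeta_0e^{-\lambda\tau}$, gives two utilities. The first has $I(y)=y^{-\gamma}+\varepsilon\zeta_0y^{-\gamma_0}$. They agree at $x_1$ and $x_2$ because $\mathcal R(\tilde h)=\mathcal R(h^*)$. Both solutions equal $e^{\gamma\xi}+O(\zeta)$ locally in $C^1$, which gives (1.2).

If the utilities were equivalent, $\tilde h(\zeta_0,\cdot)$ would be a translate of $h^*(\zeta_0,\cdot)$. Both are asymptotic to $e^{\gamma\xi}$ as $\xi\to\infty$, so the translation would be zero and $\tilde h\equiv h^*$. This contradicts $f_N=\varepsilon^Nb\ne0$. $\square$

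**Remark 5.6.** In Theorem 5.5, $U'(x)$ is of order $x^{-1/\gamma_0}$ at zero, so $\int_0^1U'(x)^k\,dx<\infty$ for every $k<\gamma_0$. Since $\gamma_0$ can be arbitrarily close to $m$, the exponent in (1.4) cannot be lowered for these values of $p$. Taking $\gamma$ large and $\gamma_0>1$ makes both utilities finite at zero. Three levels are therefore needed even within the class $U(0)=0$ of Bian and Zheng (2015).

## 6 Conclusions

In a Black–Scholes market with a positive interest rate, the limiting portfolio reveals one parameter of a utility with the turnpike property, while the approach to the limit at three suitably spaced wealth levels reveals the whole utility. No pair of levels does so for all such utilities. Two levels suffice under exponential convergence and condition (1.4), and power utilities need exactly two.

We have not decided whether the irrationality condition (1.3) can be dropped. Our results also use exact data, and we prove no stability estimate for noisy observations. These two questions, and their analogues under stochastic investment opportunities, are left open.
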